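# Random Neural Bases Attain the hp Rate for Navier–Stokes Flow in Polygons

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural basis method (NBM) computes incompressible flow by least squares in a frozen, randomly sampled neural space. Its existing convergence theorem assumes that the flow is analytic across the boundary, that the residual is stable, and that the sampling law covers an unknown approximant. Here we remove these assumptions for the planar Navier–Stokes equations, steady or over one implicit time step. For every Lipschitz polygon we give an explicit sampling law for two-hidden-layer tanh features. With high probability, one sample of $N_b$ features and $O(N_b)$ control volumes yields an $H^1$ error of at most $C\exp(-cN_b^{1/3})$, for every viscosity and all corner-weighted analytic data. Re-entrant corners, multiple solutions and bifurcation points are included. There is no logarithmic loss, algebraic discretization term or rank condition, and no sequence of linear spaces has a better exponent on this data class. For flows that are analytic across the boundary, the exponent becomes $1/2$.

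**Keywords:** neural basis method, random features, Navier–Stokes equations, corner singularities, exponential convergence, a posteriori error estimation

---

Solvers based on frozen random features replace network training by a least-squares problem for the output coefficients. Wang, Wang and Wang [1], building on [2], developed such a solver for incompressible flow. It uses divergence-free neural bases, residuals on virtual control volumes (VCVs), and elimination of the pressure. In two dimensions, where their velocity approximation lemma is proved, their main theorem states that with probability $1-\delta$

$$
\|\mathbf u-\widetilde{\mathbf u}\|_{H^1}\le C_1\exp\Big[-\alpha\Big(\frac{N_b}{\log(N_b/\delta)}\Big)^{1/3}\Big]+C_2N_c^{-q/2}+C_3\frac{\varepsilon_{\rm LS}}{\sigma_{\min}^2}.\tag{1}
$$

Here $N_c$ counts the VCVs, $q$ is the quadrature order, $\varepsilon_{\rm LS}$ is the solver tolerance, and $\sigma_{\min}$ is the smallest singular value of the least-squares matrix.

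Three groups of hypotheses limit (1). First, the stream function must extend analytically beyond the domain, which generally fails when walls meet at a corner. Second, the sampling law must put mass of order $1/M$ exponentially close to each atom of an $M$-term approximant; this is not verified for any law. Third, local stability, Lipschitz continuity, a uniform basis bound and full column rank are assumed.

Other theories of frozen features also stop short of exponential rates at corners. Ming and Yu [3] obtain the rate $\exp[-c(N/\log(N/\delta))^{1/d}]$ for random Fourier features and analytic targets. For finite Sobolev regularity, the rates in [3–5] are algebraic. Chen, Luo and Peng [6] analyze collocation for linear equations whose solution lies in the kernel space of the features.

Exponential rates at corners are known for deterministic constructions. These include $hp$ finite elements, with rate $\exp(-cN^{1/3})$ [7], networks that emulate them [10,11], and clustered sigmoids in one variable [12]. For Navier–Stokes flow with small data and no-slip walls, Marcati and Schwab [8] proved the required regularity, and Schötzau, Marcati and Schwab [9] proved exponential $hp$ convergence.

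Here we show that independently sampled tanh features attain the $hp$ rate in the discrete nonlinear NBM problem, under assumptions on the data alone. We specify three ingredients of the method: a multiscale sampling law, graded VCVs with high-order quadrature, and a ridge penalty. None depends on the viscosity, the forcing or the solution. To our knowledge, this is the first exponential convergence theorem for a random feature solver in the presence of corner singularities.

## Results

We define the scheme and state its error estimate. We then treat its solution by linear least squares and give two lower bounds.

### NBM formulation for flow in polygons

**Flow problem.** Let $\Omega\subset\mathbb R^2$ be a bounded connected Lipschitz polygon, possibly nonconvex or with holes. After translation and scaling, $0\in\Omega$ and $\operatorname{diam}\Omega\le1/2$. Let $\mathcal C$ be the set of corners and $r(x)=\operatorname{dist}(x,\mathcal C)$. We consider

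$$
\sigma\mathbf u+\nabla\cdot(\mathbf u\otimes\mathbf u)-\nu\Delta\mathbf u+\nabla p=\mathbf F,\qquad \nabla\cdot\mathbf u=0,\qquad \mathbf u|_{\partial\Omega}=\mathbf g.\tag{2}
$$

Steady flow has $\sigma=0$, and an implicit time step has $\sigma>0$. Like (1), our estimates concern a single spatial solve.

The data are *admissible* if the following conditions hold.

- $\nu>0$ and $\sigma\ge0$.
- $\mathbf g$ is continuous, is analytic on each closed edge, and has zero flux through each boundary component.
- For some $C,A$ and all multi-indices $\gamma$,

$$
|\partial^\gamma\mathbf F|\le CA^{|\gamma|}|\gamma|!\,r^{-|\gamma|}\quad\text{in }\Omega.\tag{3}
$$

No smallness is required. The set $\mathcal S$ of weak solutions is a nonempty subset of $V=\{\nabla^\perp\psi:\psi\in H^2(\Omega)\}$, which carries the $H^1$ norm. A solution is *nonsingular* if the homogeneous linearization of (2) about it has only the zero solution.

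**Two regimes.** The *graded regime* applies to all admissible data. In it we set $\ell=n$ and $\beta=1/3$. The *analytic regime* applies when, in addition, $\mathbf F$ and some $\mathbf u\in\mathcal S$ satisfy (3) with $r$ replaced by $1$. We call such a solution analytic, and set $\ell=0$ and $\beta=1/2$.

In both regimes, $n$ is the largest integer with $K_0|\mathcal C|(\ell+1)n^2\le N_b$, so that $n\asymp N_b^\beta$. We put

$$
\lambda=e^{-\kappa n},\qquad\eta=\lambda^2.
$$

The absolute constants $K_0$ and $\kappa$ are fixed in Lemma S2.

**Neural representation.** The first hidden layer consists of the four neurons $H_i^\pm=\tanh(1\pm\eta x_i)$, $i=1,2$. Form the affine combinations

$$
X_i=\frac{H_i^+-H_i^-}{2\eta\tanh'(1)},\qquad Q=\sum_{i=1}^2\frac{H_i^++H_i^--2\tanh 1}{\eta^2\tanh''(1)}.
$$

To sample $\theta=(\xi,j,z)$, choose a corner $\xi$ and a level $j\in\{0,\dots,\ell\}$ uniformly and independently. Then choose $z$ uniformly in $\xi+2^{-j}[-1,1]^2$. The second-layer feature is

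$$
\phi_\theta=\frac{1-\tanh(t_\theta/2-\log\eta)}{2\eta^2}=\frac1{\eta^2+e^{t_\theta}},\qquad t_\theta=\frac{n4^j}{2}\big(Q-2z\cdot X+|z|^2\big).\tag{4}
$$

Up to a factor and an additive constant, which do not change the velocity space, $\phi_\theta$ belongs to the dictionary of [1]. For independent samples $\theta_1,\dots,\theta_{N_b}$, the velocity and pressure are

$$
\mathbf v_{\mathbf a}=\sum_ia_i\nabla^\perp\phi_{\theta_i},\qquad q_{\mathbf b}=\sum_ib_i\phi_{\theta_i}.
$$

**Discretization and pressure elimination.** We tile $\Omega$ by $N_c\asymp N_b$ control volumes (see Methods). Let $\mathbf r(\mathbf a,\mathbf b)$ collect the scaled momentum balances and the boundary mismatches. With $|\cdot|$ the Euclidean norm, the objective is

$$
J(\mathbf a)^2=\min_{\mathbf b}\Big\{n^6|\mathbf r(\mathbf a,\mathbf b)|^2+\lambda^2|\mathbf a|^2+\lambda^2|\mathbf b|^2\Big\}.\tag{5}
$$

The pressure enters linearly, so $\mathbf r=\mathbf s(\mathbf a)+\mathbf G\mathbf b$ for a fixed matrix $\mathbf G$. Hence

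$$
J(\mathbf a)^2=n^6\,\mathbf s(\mathbf a)^T(\mathbf I+n^6\lambda^{-2}\mathbf G\mathbf G^T)^{-1}\mathbf s(\mathbf a)+\lambda^2|\mathbf a|^2 .
$$

This is a velocity-only problem. The inverse matrix is a regularized form of the discrete Leray projector in [1].

### NBM converges exponentially under assumptions on the data alone

**Theorem 1.** *For all large $N_b$ there is an event, determined by the sampled features alone, of probability at least $1-3|\mathcal C|(\ell+1)e^{-n^2}$ and with the following property. For all data covered by the regime there are $C,c,\varepsilon_0,N_0>0$ and $\vartheta\in(0,1]$, independent of $N_b$ and of the sample, such that on this event, for $N_b\ge N_0$:*

*(a) $\min J\le C\exp(-cN_b^\beta)$.*

*(b) Every $\mathbf a$ with $J(\mathbf a)\le2\varepsilon_0$ satisfies*
$$\operatorname{dist}_{H^1}(\mathbf v_{\mathbf a},\mathcal S)\le C\exp(-cN_b^\beta)+CJ(\mathbf a)^\vartheta.$$

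*In particular, if $J(\widetilde{\mathbf a})\le\min J+\varepsilon$ with $0\le\varepsilon\le\varepsilon_0$, then*

$$
\boxed{\operatorname{dist}_{H^1}(\mathbf v_{\widetilde{\mathbf a}},\mathcal S)\le C\exp(-cN_b^{\beta})+C\varepsilon^\vartheta.}\tag{6}
$$

*If every solution is nonsingular, one may take $\vartheta=1$.*

*Proof.* See Supplementary Section S2. ∎

Each term of (1) changes.

1. The exponent $1/3$ now holds with corner singularities and without the logarithm. In the analytic regime it rises to $1/2$.
2. The algebraic term in $N_c$ disappears, although $N_c$ is only proportional to $N_b$.
3. The solver error is measured by the objective gap, and its coefficient does not depend on $N_b$ or on a singular value.

Part (b) is also an a posteriori estimate against exact solutions of (2). It applies to any coefficient vector, including one predicted by an operator network.

### Linear least-squares solves reach the same accuracy

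**Gauss–Newton iteration.** Given $\bar{\mathbf a}$, put $\bar{\mathbf v}=\mathbf v_{\bar{\mathbf a}}$ and replace the convective flux $\mathbf v\otimes\mathbf v$ by its linearization

$$
\Sigma=\mathbf v\otimes\mathbf v-(\mathbf v-\bar{\mathbf v})\otimes(\mathbf v-\bar{\mathbf v}).\tag{7}
$$

Call the resulting objective $J(\mathbf a;\bar{\mathbf a})$. At an iterate $\mathbf a^k$ it has the form $J(\mathbf a;\mathbf a^k)=|\mathbf A_k\mathbf a-\mathbf f_k|$. Let $\mathbf a^{k+1}$ be any vector that meets the stopping criterion of [1],

$$
|\mathbf A_k^T(\mathbf A_k\mathbf a^{k+1}-\mathbf f_k)|\le\varepsilon_{\rm LS}.
$$

The ridge term ensures that $\sigma_*:=\inf_k\sigma_{\min}(\mathbf A_k)\ge\lambda$.

**Theorem 2.** *Let $\mathbf u\in\mathcal S$ be nonsingular, and analytic if the analytic regime is used. Work on the event of Theorem 1, with $N_b$ large. Suppose that*
$$|\mathbf a^0|\le1/\lambda,\qquad \|\mathbf v_{\mathbf a^0}-\mathbf u\|_{H^1}\le n^{-14},\qquad \varepsilon_{\rm LS}/\sigma_*\le n^{-15}.$$
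*Then, for every $k\ge\log_2n$,*

$$
\|\mathbf u-\mathbf v_{\mathbf a^k}\|_{H^1}\le C\exp(-cN_b^\beta)+C\,\frac{\varepsilon_{\rm LS}}{\sigma_*},
$$

*with $C,c>0$ independent of $N_b$, $k$ and the sample.*

*Proof.* See Supplementary Section S3. ∎

Thus $O(\log N_b)$ linear solves turn an algebraically accurate start into an exponentially accurate solution. The singular value enters to the first power and has an explicit lower bound.

### The exponent is optimal and bounded weights do not suffice

**Theorem 3.** *(a) Fix $\Omega,\nu,\sigma$, and let $V_N\subset H^1(\Omega)^2$ be any linear spaces with $\dim V_N\le N$. There is an admissible force such that (2) with $\mathbf g=0$ has a unique solution $\mathbf u$, and*

$$
\operatorname{dist}_{H^1}(\mathbf u,V_N)\ge\exp(-CN^{1/3})\quad\text{for infinitely many }N.
$$

*(b) Let $\mathbf u$ solve (2) in a square with three no-slip walls and a nonzero parabolic tangential lid velocity that vanishes at the ends of the lid. Fix $k\ge1$. Let $\mathbf v_N=\sum_{i\le N}a_{i,N}\nabla^\perp\phi_{i,N}$, where the $\phi_{i,N}$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\overline\Omega$, and $\sum_i|a_{i,N}|\le\exp(N^k)$. Then $\|\mathbf u-\mathbf v_N\|_{H^1}$ is not $O(N^{-2k-1})$.*

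*Proof.* See Supplementary Section S4. ∎

Part (b) covers tanh features of fixed architecture with parameters in a compact set. Even with exponentially large coefficients, they converge at best algebraically for this cavity flow.

## Discussion

The authors of [1] identify local loss of smoothness and nonconvex geometry as directions for extending NBM. Theorem 1 shows that, in polygons, a global random basis handles both if the logarithm of the feature scale is sampled uniformly around each corner. The same sample serves all admissible data, as coefficient-space operator learning requires.

The results have several limits. They concern two dimensions and Dirichlet conditions, and they do not track error accumulation over time steps. The law (4) depends on $N_b$ and on the corners, and is designed to make the features nearly Gaussian. We do not prove these rates for the sampling strategy of [2]. The estimates are asymptotic and in exact arithmetic, and their constants are far from practical values. Theorem 2 is local. Finally, Theorem 3(a) uses forces that need not be smooth at a corner, so it leaves room for faster rates on smaller data classes.

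## Methods

### Control-volume construction

**Geometric refinement.** Fix a triangulation of $\Omega$ whose vertices include the corners. Repeat the following step $\ell$ times: split every triangle that touches a corner into four by its midlines. This gives $\asymp\ell+1$ triangles $T$, each similar to an initial one. Their diameters satisfy

$$
d_T\asymp r_\ell:=\max(r,2^{-\ell})\quad\text{on }T.
$$

A triangle touching a corner has $d_T\le2^{-\ell}$. Every other triangle has $\operatorname{dist}(T,\mathcal C)\ge c_0d_T$, with $c_0>0$ independent of $\ell$.

**Cells.** Let $D=K_1n$, where the integer $K_1$ depends only on the initial triangulation and is fixed in Lemma S4. Parametrize a triangle with vertices $x^0,x^1,x^2$ by

$$
(s,t)\mapsto x^0+s(x^1-x^0)+st(x^2-x^1),\qquad(s,t)\in[0,1]^2.
$$

Cut both parameter intervals at the points $\frac12\big(1-\cos\frac{i\pi}{26D}\big)$. The images $K$ of the resulting rectangles are the VCVs. They satisfy $N_c\asymp(\ell+1)n^2\asymp N_b$ and $|\partial K|/|K|\le Cn^6/d_T$.

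**Residual rows.** Let $\mathcal Q_K$ and $\mathcal Q_{\partial K}$ be cell and facewise quadrature rules with positive weights and interior nodes, exact to degree $2D$. For $\mathbf v=\mathbf v_{\mathbf a}$ and $q=q_{\mathbf b}$, a cell $K\subset T$ contributes

$$
\mathbf r_K=\frac{d_T^2}{|K|}\Big(\mathcal Q_K[\sigma\mathbf v+\nabla q-\mathbf F]+\mathcal Q_{\partial K}[(\mathbf v\otimes\mathbf v-\nu\nabla\mathbf v)\mathbf n]\Big).
$$

Each cell face on $\partial\Omega$ contributes the value of $\mathbf v-\mathbf g$ at its midpoint.

### Established results and techniques

**Cited results.** Besides the standard inequalities of Sobolev, Hardy, Bernstein, Markov, Nikolskii and Chernoff, we use the following. The space of polynomials of total degree at most $D$ is denoted by $\mathbb P_D$.

- **(T1)** There is $s>2$ such that $(\mathbf w,q)\in H_0^1\times L^2$, $-\Delta\mathbf w+\nabla q\in W^{-1,s}(\Omega)$ and $\nabla\cdot\mathbf w\in L^s(\Omega)$ imply $\mathbf w\in W^{1,s}(\Omega)$ [21]. The Stokes system has local $H^k\to H^{k+2}\times H^{k+1}$ estimates in the interior and at flat Dirichlet boundaries [22, Ch. IV]. On a smooth bounded domain, $\|w\|_{H^4}\le C\|\Delta^2w\|_{L^2}$ for $w\in H^4\cap H_0^2$ [23].
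- **(T2)** The space $V$ consists of the divergence-free $H^1$ fields with zero flux through each boundary component, and $\mathcal S\neq\emptyset$. The datum $\mathbf g$ has an extension $\mathbf g_*\in V$ with $|((\mathbf w\cdot\nabla)\mathbf g_*,\mathbf w)|\le\frac\nu4\|\nabla\mathbf w\|^2$ for all $\mathbf w\in V\cap H_0^1$ [24, §§I.3, IV.2].
- **(T3)** Let $v=\dim\mathbb P_D$ and $m\ge32v$. Except with probability $2(2em/v)^v2^{-m/8}$, a sample of $m$ independent uniform points in a square meets every set $\{P>0\}$, $P\in\mathbb P_D$, of relative area above $1/4$ [25].
- **(T4)** If $U$ is a measurable subset of a square $B$ with $|U|\ge|B|/2$, then $\sup_B|P|\le16^D\sup_U|P|$ for $P\in\mathbb P_D$ [26].
- **(T5)** Let $T$ be a closed segment, triangle or square, and $U$ a complex neighborhood of it. For $f$ holomorphic on $U$, $\inf_{P\in\mathbb P_D}\|f-P\|_{C^3(T)}\le Ce^{-cD}\sup_U|f|$, with $C,c>0$ depending only on $T$ and $U$ [27].
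- **(T6)** For a disc of radius $\rho$ and any $L\ge1$, there is a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ on the disc and supported in the doubled disc, such that $|\partial^\gamma\zeta|\le(CL/\rho)^{|\gamma|}$ for $|\gamma|\le L$ [28, Thm. 1.4.2].
- **(T7)** If $f$ is a real-analytic map between finite-dimensional spaces and $f(0)=0$, then $\operatorname{dist}(y,f^{-1}(0))\le C|f(y)|^\vartheta$ near $0$, for some $\vartheta\in(0,1]$ [29].

**Origin of the techniques.** Producing monomials by differences of tanh neurons is standard [13]. High-order Gaussian approximation is developed in [14], norming sets and duality in [15], and regularized approximation in redundant systems in [16]. The Chebyshev grid argument goes back to [17]. Lemma S1 is a version of the regularity theorem of [8] for large, inhomogeneous data, proved by the nested-domain method of [18]. Lemma S5 combines the Fredholm description of steady states [19] with the finite-dimensional reduction used in [20].

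---

# Supplementary Information

## S1 Notation

| Symbol | Meaning |
|---|---|
| $C,c,A$ | Positive constants that may change between lines. They may depend on the geometry, the data and a fixed solution, but not on $n$ or the sample. |
| $V_0$ | $V\cap H_0^1(\Omega)^2$ |
| $Y$ | $V_0^*\times Z$, where $Z\subset H^{1/2}(\partial\Omega)^2$ is the closed subspace of traces of $V$ |
| $R(\mathbf v,q)$ | $\sigma\mathbf v+\nabla\cdot(\mathbf v\otimes\mathbf v)-\nu\Delta\mathbf v+\nabla q-\mathbf F$ |
| $E(\mathbf v,q)$ | $\sup_\Omega r_\ell^2\lvert R(\mathbf v,q)\rvert+\sup_{\partial\Omega}\lvert\mathbf v-\mathbf g\rvert$ |
| $G_\theta(x)$ | $\exp(-n4^j\lvert x-z\rvert^2/2)$ for $\theta=(\xi,j,z)$ |

Throughout, $n$ is sufficiently large. Powers of $n$ multiplying $e^{-cn}$ are absorbed by decreasing $c$.

## S2 NBM error estimates in polygons

### S2.1 Basic settings

The velocity-only residual $\mathcal R:V\to Y$ is

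$$
\mathcal R(\mathbf v)=\Big(\mathbf w\mapsto\sigma(\mathbf v,\mathbf w)+\nu(\nabla\mathbf v,\nabla\mathbf w)-(\mathbf v\otimes\mathbf v,\nabla\mathbf w)-(\mathbf F,\mathbf w),\ \ \mathbf v|_{\partial\Omega}-\mathbf g\Big).
$$

Its zero set is $\mathcal S$. Its linear part is an isomorphism by the Lax–Milgram theorem. Its quadratic part is continuous on $L^4$, into which $V$ embeds compactly. Hence $\mathcal R'(\mathbf u)$ is Fredholm of index zero, and it is invertible exactly when $\mathbf u$ is nonsingular.

Next we compare the features with Gaussians. Taylor's formula gives $X_i-x_i=O(\eta^2)$ and $Q-|x|^2=O(\eta^2)$ in $C^3(\overline\Omega)$. So $t_\theta$ differs from $n4^j|x-z|^2/2$ by $O(n4^n\eta^2)$ in $C^3$, and $t_\theta\ge-1$. For $t\ge-1$, the function $(\eta^2+e^t)^{-1}-e^{-t}$ and its first three derivatives are $O(\eta^2)$. For $\kappa\ge20$, the chain rule yields

$$
\|\phi_\theta-G_\theta\|_{C^3(\overline\Omega)}\le C(n4^n)^4\eta^2\le\lambda^3,\qquad\|\phi_\theta\|_{C^3(\overline\Omega)}\le e^{3n}.\tag{S1}
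$$

### S2.2 Regularity up to the corners

**Lemma S1 (Weighted analyticity).** *Let $\mathbf u=\nabla^\perp\psi\in\mathcal S$ have pressure $p$. Then $\psi\in C^1(\overline\Omega)$, and there are $C,A$ and $\mu\in(0,1)$ such that*

$$
|\partial^\gamma\mathbf u|+r|\partial^\gamma p|\le CA^{|\gamma|}|\gamma|!\,r^{-|\gamma|}\quad\text{on }\overline\Omega\setminus\mathcal C,\text{ for all }\gamma.\tag{S2}
$$

*Near a corner $\xi$, with $\psi_\xi$ the affine Taylor polynomial of $\psi$ at $\xi$,*

$$
|\partial^\gamma(\psi-\psi_\xi)|\le Cr^{1+\mu-|\gamma|}\quad(|\gamma|\le3),\qquad|p|+r|\nabla p|\le Cr^{\mu-1}.\tag{S3}
$$

*Proof.* **Step 1: rescaling.** Subtract a Lipschitz extension of $\mathbf g$ from $\mathbf u$. Since $\mathbf u\otimes\mathbf u\in L^s$ for all finite $s$, (T1) gives $\mathbf u\in W^{1,s}\subset C^{0,2\mu}(\overline\Omega)$ for some $s>2$, where $2\mu=1-2/s$.

Cover $\overline\Omega\setminus\mathcal C$ by discs $B(x_0,\rho/2)$ with $cr(x_0)\le\rho\le r(x_0)/4$, such that $B(x_0,2\rho)\cap\Omega$ is a disc or a half-disc. On one such patch put

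$$
\Psi(y)=\rho^{-1}\big(\psi(x_0+\rho y)-\psi(x_0)\big),\qquad\mathbf U=\nabla^\perp\Psi,\qquad P(y)=\rho\,p(x_0+\rho y).
$$

Rotate so that any flat boundary is $y_2=0$, and write $B_s$ for the rescaled disc or half-disc of radius $s$. Then

$$
-\nu\Delta\mathbf U+\nabla P=\rho^2\big(\mathbf F(x_0+\rho y)-\sigma\mathbf U\big)-\rho\nabla\cdot(\mathbf U\otimes\mathbf U).
$$

On $B_2$, the field $\mathbf U$ is bounded in $H^1\cap L^\infty$ and $P$ is bounded in $L^2$, uniformly over patches. Iterating the local Stokes estimates bounds $\Psi$ in each $H^k(B_1)$, again uniformly.

Take the curl of the equation. It expresses $\Delta^2\Psi$ as a function $f_0$, with $|\partial^\gamma f_0|\le C^{|\gamma|+1}|\gamma|!$, plus a combination of $\Delta\Psi$ and terms of the form $\partial\partial(\partial\Psi\,\partial\Psi)$. The coefficients are constant and uniformly bounded.

On a half-disc set $\Psi_0=\Psi(y_1,0)+y_2\partial_2\Psi(y_1,0)$. This function is determined by $\mathbf g$ and obeys the same bounds as $f_0$. On a disc set $\Psi_0=0$. Let $w=\Psi-\Psi_0$.

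**Step 2: an estimate uniform in the order.** Put $|f|_{k,s}=\max_{|\gamma|=k}2^{-\gamma_2}\|\partial^\gamma f\|_{L^2(B_s)}$. We claim that for $k\ge8$ and $1/2\le s<s+t\le1$,

$$
|w|_{k,s}\le C\Big(|\Delta^2w|_{k-4,s+t}+\sum_{i=1}^4t^{-i}|w|_{k-i,s+t}\Big),\tag{S4}
$$

with $C$ independent of $k$. Suppose the maximum on the left is attained with $\gamma_2\le4$. Apply the biharmonic estimate of (T1) to $\chi\,\partial_1^{k-4}w$, where $\chi$ is a cutoff between $B_s$ and $B_{s+t}$. This function has zero Dirichlet data, and (S4) follows. If instead $\gamma_2>4$, the identity $\partial_2^4=\Delta^2-2\partial_1^2\partial_2^2-\partial_1^4$ gives

$$
|w|_{k,s}\le\tfrac1{16}|\Delta^2w|_{k-4,s}+\tfrac9{16}|w|_{k,s},
$$

which also implies (S4).

**Step 3: induction on the order.** Leibniz's rule and the embedding $H^2(B_s)\subset L^\infty(B_s)$ give

$$
|\partial\partial(\partial\Psi\,\partial\Psi)|_{k-4,s}\le C\sum_{1\le a\le k/2}\binom{k-2}{a-1}\sum_{i=0}^2|\Psi|_{a+i,s}\,|\Psi|_{k-a,s}.
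$$

For these indices,

$$
\binom{k-2}{a-1}\frac{(a+2)!\,(k-a)!}{k!}=\frac{a(a+1)(a+2)(k-a)}{k(k-1)}\le3a^2
$$

and

$$
(a+i-4)_++(k-a-4)\le k-5.\tag{S5}
$$

Define $M_k=\sup_{1/2\le s<1}(1-s)^{(k-4)_+}|\Psi|_{k,s}/k!$. Take $t=(1-s)/k$ in (S4), and note that $(1-s)^i\le4(1-s-t)^i$ for $0\le i\le k$. For $k\ge8$ we obtain

$$
M_k\le C^k+C\sum_{i=1}^4M_{k-i}+C\sum_{1\le a\le k/2}a^2(M_a+M_{a+1}+M_{a+2})M_{k-a}.
$$

We claim that $M_k\le MA^{(k-4)_+}(k+1)^{-4}$. By Step 1, we can choose $M\ge1$ so that this holds for $k\le7$ and all $A\ge1$. If it holds below $k$, then by (S5) the right side of the recursion is at most

$$
C^k+C'(M+M^2)A^{k-5}(k+1)^{-4}.
$$

This closes the induction when $A$ is large, independently of $k$ and of the patch. Sobolev embedding on $B_{1/2}$ proves (S2) for $\mathbf u$.

**Step 4: decay and pressure.** On a patch near $\xi$, the field $\mathbf U-\mathbf u(\xi)$ is $O(r^{2\mu})$ in $C^0$ and bounded in $C^4$. By interpolation it is $O(r^\mu)$ in $C^2$. This gives the first part of (S3), the case $\gamma=0$ by radial integration. Equation (2) then gives $|\nabla p|\le Cr^{\mu-2}$, and radial integration bounds $p$. Differentiating (2) gives the remaining bounds in (S2). ∎

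By (S2), a solution satisfies (3). Exact solutions at earlier time levels may therefore be included in $\mathbf F$.

### S2.3 Random coverage at every scale

**Lemma S2 (Reproduction of all Gaussians).** *For suitable absolute constants $K_0$ and $\kappa$, the following holds with probability at least $1-3|\mathcal C|(\ell+1)e^{-n^2}$. For every $\theta$ in the support of the sampling law there are real weights $w_i$ with*

$$
\sum_i|w_i|\le\lambda^{-1/2},\qquad\Big\|G_\theta-\sum_iw_i\phi_{\theta_i}\Big\|_{C^3(\overline\Omega)}\le e^{-10n}.
$$

*Proof.* Let $D_0=2500n$, $v=\dim\mathbb P_{D_0}$ and $\kappa=14000$, so that $16^{D_0}\le\lambda^{-1/2}$. Choose $K_0$ with $K_0n^2\ge200v$ for all $n\ge1$.

Fix a label $(\xi,j)$. It is drawn at least $K_0n^2$ times in expectation. By Chernoff's inequality it is drawn at least $100v$ times, except with probability $e^{-n^2}$. Condition on all labels, and let $z_1,\dots,z_{100v}$ be the first centers with this label, rescaled to $B=[-1,1]^2$. They are independent and uniform. So the conclusion of (T3) fails with probability at most

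$$
2\big(200e\cdot2^{-12.5}\big)^v\le2e^{-2v}\le2e^{-n^2}.
$$

A union bound over the labels gives the stated probability.

Work on this event. For $P\in\mathbb P_{D_0}$ put $t=\max_i|P(z_i)|$. Neither $\{P>t\}$ nor $\{P<-t\}$ contains a center, so $|P|\le t$ on at least half of $B$. By (T4), $\sup_B|P|\le16^{D_0}t$. The Hahn–Banach theorem then gives, for each $z\in B$, weights with

$$
P(z)=\sum_iw_iP(z_i)\quad(P\in\mathbb P_{D_0}),\qquad\sum_i|w_i|\le16^{D_0}.
$$

Fix $y\in\mathbb R^2$ and $|\gamma|\le3$. The entire function $f(z)=\partial_y^\gamma\exp\big(-\frac n2\sum_{l=1}^2(y_l-z_l)^2\big)$ is bounded by $6e^{49^2n}$ on the polydisc of radius $48$, by Cauchy's estimate in $y$. Its Taylor polynomial of degree $D_0$ therefore has error at most $6e^{49^2n}48^{-D_0}$ on $B$. Hence

$$
\Big|f(z)-\sum_iw_if(z_i)\Big|\le12\,e^{2401n}\,3^{-2500n}\le e^{-20n}.
$$

The weights do not depend on $y$ or $\gamma$. Returning to the variable $x$ costs a factor of at most $8^n$. Replacing each $G_{\theta_i}$ by $\phi_{\theta_i}$ adds at most $\lambda^{5/2}$, by (S1). ∎

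### S2.4 Neural approximation of singular flows

**Lemma S3 (Approximation with controlled coefficients).** *Let $\mathbf u\in\mathcal S$, analytic in the analytic regime. On the event of Lemma S2 there are $\mathbf a^*,\mathbf b^*$ with $\lambda(|\mathbf a^*|+|\mathbf b^*|)\le e^{-n}$ and*

$$
\|\mathbf v_{\mathbf a^*}-\mathbf u\|_{H^1}+E(\mathbf v_{\mathbf a^*},q_{\mathbf b^*})\le Ce^{-cn}.
$$

*Proof.* We begin with the graded regime. Let $m=\lfloor\epsilon n\rfloor$, $L=2m+3$ and $h=2^{-m}$. The constant $\epsilon\in(0,1)$ is chosen in Step 2.

**Step 1: localization.** By (S2) there is a small $\delta>0$ with the following property. At each $x\in\overline\Omega\setminus\mathcal C$, the Taylor series of $\psi$ and $p$ converge on $B(x,2\delta r(x))$ and obey bounds of the form (S2) there. They agree with $\psi$ and $p$ on the convex intersection of this disc with $\Omega$.

Cover $\overline\Omega$ first by the corner discs $B(\xi,h/2)$. Then add discs $B(x_k,\delta r(x_k))$ with $r(x_k)\ge h/2$, using boundedly many for each dyadic range of $r$. There are $O(m)$ discs, and each doubled disc meets boundedly many others. Take cutoffs $\zeta_k$ from (T6), in this order, and set $\chi_k=\zeta_k\prod_{i<k}(1-\zeta_i)$. Then $\sum_k\chi_k=1$ on $\overline\Omega$.

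On a corner disc let $(\psi_k,p_k)=(\psi_\xi,0)$. On the other discs let $(\psi_k,p_k)$ be the Taylor extensions. In $\Omega$,

$$
\psi^h:=\sum_k\chi_k\psi_k=\psi-\sum_\xi\zeta_\xi(\psi-\psi_\xi),\qquad p^h:=\sum_k\chi_kp_k=\Big(1-\sum_\xi\zeta_\xi\Big)p.
$$

Each doubled disc lies in a square $\xi+2^{-j}[-1,1]^2$ of comparable size, with $0\le j\le m$. For a corner disc take $j=m$. Otherwise take the corner nearest to $x_k$ and $2^{-j}\in[2r(x_k),4r(x_k))$. In the variable $y=2^j(x-\xi)$, each piece $f=\chi_k\psi_k$ or $f=\chi_kp_k$ is supported in $[-1,1]^2$ and satisfies

$$
|\partial^\gamma f|\le H(AL)^{|\gamma|}\quad(|\gamma|\le L),\qquad H=C2^m.
$$

Here $A\ge1$ does not depend on $\epsilon$.

**Step 2: each piece is nearly a Gaussian mixture.** Differentiation in $t$ telescopes the sum below:

$$
\frac{d}{dt}\Big[e^{t\Delta}\sum_{i<m}\frac{(-t\Delta)^if}{i!}\Big]=\frac{(-t)^{m-1}}{(m-1)!}\,e^{t\Delta}\Delta^mf.
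$$

Put $t=1/(2n)$ and $w=\sum_{i<m}(-t\Delta)^if/i!$. Choose $\epsilon$ with $25eA^2\epsilon\le e^{-10}$. The heat semigroup is a contraction on $C^3(\mathbb R^2)$, and $L\le5m$. Therefore

$$
\|e^{t\Delta}w-f\|_{C^3}\le H(AL)^3\frac{(A^2L^2/n)^m}{m!}\le H(AL)^3e^{-10m},
$$

and $\|w\|_\infty\le He^{A^2L^2/n}\le He^m$. Since $w$ is supported in $[-1,1]^2$,

$$
e^{t\Delta}w(y)=\frac n{2\pi}\int_{[-1,1]^2}w(z)\,e^{-n|y-z|^2/2}\,dz.
$$

This is a signed mixture of the Gaussians with label $(\xi,j)$, of total variation at most $e^{3n}$.

**Step 3: passage to the sampled features.** The functions that admit an approximation as in Lemma S2 form a closed, convex, symmetric subset of $C^3(\overline\Omega)$. This set contains every $G_\theta$, hence also $e^{-3n}$ times each mixture from Step 2. Summing over the pieces gives $\mathbf a^*,\mathbf b^*$ with

$$
\Big\|\sum_ia_i^*\phi_{\theta_i}-\psi^h\Big\|_{C^3}+\|q_{\mathbf b^*}-p^h\|_{C^3}\le Cm\big(16^mL^3e^{-10m}+e^{-7n}\big)\le Ce^{-m}.\tag{S6}
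$$

Their norms sum to at most $Cne^{3n}\lambda^{-1/2}\le e^{-n}/\lambda$.

**Step 4: the residual.** Let $\mathbf u^h=\nabla^\perp\psi^h$. Where $r\ge h$, we have $(\mathbf u^h,p^h)=(\mathbf u,p)$. Where $|x-\xi|<h$, we have $r_\ell\le h$, and (S3) gives

$$
|\partial^\gamma(\psi^h-\psi_\xi)|\le CL^3h^{1+\mu-|\gamma|}\quad(|\gamma|\le3),\qquad|\nabla p^h|\le CLh^{\mu-2},
$$

$$
|\mathbf u^h-\mathbf u|+r|\nabla(\mathbf u^h-\mathbf u)|\le CL^2r^\mu.
$$

Since $\mathbf F$ is bounded, it follows that

$$
\|\mathbf u^h-\mathbf u\|_{H^1}+E(\mathbf u^h,p^h)\le CL^3h^\mu\le Ce^{-cn}.
$$

Moreover $|\mathbf u^h|+r_\ell|\nabla\mathbf u^h|\le C$. So the perturbation (S6) changes both terms on the left by at most $Ce^{-m}$.

In the analytic regime, $\psi$ and $p$ have Taylor extensions of uniform radius. Use a fixed finite cover without corner discs, and take $j=0$ for every piece. Then $(\psi^h,p^h)=(\psi,p)$, and Steps 2 and 3 give the result. ∎

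### S2.5 The VCV rows control the continuous residual

In the next lemma, $R$, $E$ and $\mathbf r$ are formed with the flux $\Sigma$ of (7). The choice $\bar{\mathbf a}=\mathbf a$ recovers the nonlinear quantities.

**Lemma S4 (Two-sided VCV estimate).** *For a suitable $K_1$ the following holds. If $|\mathbf a|,|\mathbf b|,|\bar{\mathbf a}|\le1/\lambda$, then, with $\mathbf v=\mathbf v_{\mathbf a}$ and $q=q_{\mathbf b}$,*

$$
|\mathbf r|_\infty\le C(E+e^{-cn}),\qquad\|\mathcal R(\bar{\mathbf v})+\mathcal R'(\bar{\mathbf v})(\mathbf v-\bar{\mathbf v})\|_Y\le C(n^3|\mathbf r|_\infty+e^{-cn}).
$$

*Proof.* **Step 1: polynomial models.** For complex $x$,

$$
|G_\theta(x)|=\exp\big(\tfrac12n4^j(|\operatorname{Im}x|^2-|\operatorname{Re}x-z|^2)\big).
$$

Let $\operatorname{dist}(x,T)\le c_0d_T/4$, where we may assume $c_0\le1$. If $d_T\le4\cdot2^{-j}/c_0$, then $|\operatorname{Im}x|\le2^{-j}$ and $|G_\theta(x)|\le e^{n}$. Otherwise $T$ touches no corner and $|z-\xi|\le c_0d_T/2$. In that case $|\operatorname{Re}x-z|\ge c_0d_T/4\ge|\operatorname{Im}x|$, so $|G_\theta(x)|\le1$.

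The triangles have finitely many shapes, and $d_T\ge c2^{-n}$. By (T5) and (S1), we can fix $K_1$ so that each $\phi_\theta$ is within $2\lambda^3$ of $\mathbb P_D$ in $C^3(T)$.

Consequently $\mathbf v,\bar{\mathbf v},q$ are within $C\sqrt{N_b}\,\lambda^2$ of polynomials of degree $D$ in $C^2(T)$. Their $C^2$ norms are at most $C\sqrt{N_b}\,e^{3n}/\lambda$. Substituting these polynomials thus changes $\Sigma$ by at most $CN_be^{3n}\lambda\le e^{-n}$ in $C^1(T)$.

If $T$ touches no corner, or in the analytic regime, (T5) approximates $\mathbf F$ on $T$ from $\mathbb P_D$ within $Ce^{-cn}$. On the remaining triangles we replace $\mathbf F$ by $0$, noting that $d_T^2|\mathbf F|\le C4^{-n}$.

Let $R_T\in\mathbb P_{2D}^2$ be the residual after all these substitutions. The quadrature rules are exact for the polynomial models and have positive weights. The divergence theorem and $|\partial K|/|K|\le Cn^6/d_T$ give

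$$
d_T^2\sup_T|R-R_T|\le Ce^{-cn},\qquad\Big|\mathbf r_K-\frac{d_T^2}{|K|}\int_KR_T\Big|\le Ce^{-cn}.\tag{S7}
$$

The boundary rows are at most $E$, so the first inequality follows.

**Step 2: cell averages control polynomials.** Pull a component of $R_T$ back to $[0,1]^2$, and substitute $s=(1-\cos\varphi_1)/2$ and $t=(1-\cos\varphi_2)/2$. The result is a trigonometric polynomial of degree at most $2D$ in each angle. Each cell has angular sides $\pi/(26D)$. By Bernstein's inequality, the oscillation on a cell is at most $4\pi/26<1/2$ times the maximum modulus.

On a cell containing a point of maximum modulus, the average therefore has at least half that modulus. With (S7),

$$
\sup_\Omega r_\ell^2|R|\le C\omega,\qquad\omega:=|\mathbf r|_\infty+e^{-cn}.
$$

On a side of $T$ contained in $\partial\Omega$, the mismatch $\mathbf d=\mathbf v-\mathbf g$ is within $Ce^{-cn}$ of a polynomial of degree $D$ in $C^1$. The same oscillation argument, followed by Markov's inequality for the tangential derivative $\mathbf d'$, gives

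$$
|\mathbf d|+r_\ell|\mathbf d'|\le Cn^2\omega\quad\text{on }\partial\Omega.
$$

**Step 3: passage to the norm of $Y$.** For $\mathbf w\in V_0$ the pressure term integrates to zero. So the first component of the linearized residual is $\mathbf w\mapsto(R,\mathbf w)$. By Hardy's inequality,

$$
|(R,\mathbf w)|\le C\omega\,\|r_\ell^{-1}\|_{L^2}\|\mathbf w/r_\ell\|_{L^2}\le C\omega\sqrt{\ell+1}\,\|\nabla\mathbf w\|_{L^2}.
$$

The function $\mathbf d$ is continuous and $r_\ell$ is $1$-Lipschitz. Hence $|\mathbf d(x)-\mathbf d(y)|\le Cn^2\omega\min\{1,|x-y|/r_\ell(x)\}$ on $\partial\Omega$, and

$$
\iint_{\partial\Omega\times\partial\Omega}\frac{|\mathbf d(x)-\mathbf d(y)|^2}{|x-y|^2}\le Cn^4\omega^2\int_{\partial\Omega}\frac1{r_\ell}\le Cn^4(\ell+1)\omega^2.
$$

Both components have norm at most $Cn^{5/2}\omega$, which proves the second inequality. ∎

**Remark (Point collocation).** The same proof applies if $\mathbf r_K$ is replaced by the value of $d_T^2R$ at one interior point of $K$. Theorem 1 therefore also holds with only $O(N_b)$ evaluation points.

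### S2.6 Stability without nondegeneracy

**Lemma S5 (Hölder stability of the solution set).** *There are $C,\varepsilon_1>0$ and $\vartheta\in(0,1]$ such that every $\mathbf v\in V$ with $\|\mathcal R(\mathbf v)\|_Y\le\varepsilon_1$ satisfies*

$$
\operatorname{dist}_{H^1}(\mathbf v,\mathcal S)\le C\|\mathcal R(\mathbf v)\|_Y^\vartheta.
$$

*If all solutions are nonsingular, one may take $\vartheta=1$.*

*Proof.* **Step 1: compactness.** Write $\mathbf v=\mathbf z+\mathbf w$ with $\mathbf w\in V_0$ and $\mathbf z=\mathbf g_*+\mathbf e$. Here $\mathbf g_*$ comes from (T2), and $\mathbf e\in V$ extends the boundary mismatch with $\|\mathbf e\|_{H^1}\le C\varepsilon_1$. Since $((\mathbf v\cdot\nabla)\mathbf w,\mathbf w)=0$,

$$
|((\mathbf v\cdot\nabla)\mathbf v,\mathbf w)|\le|((\mathbf w\cdot\nabla)\mathbf z,\mathbf w)|+|((\mathbf z\cdot\nabla)\mathbf z,\mathbf w)|\le\big(\tfrac\nu4+C\varepsilon_1\big)\|\nabla\mathbf w\|^2+C\|\nabla\mathbf w\|.
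$$

Testing the residual with $\mathbf w$ gives $\|\mathbf v\|_{H^1}\le C$ when $\varepsilon_1$ is small.

Suppose now that $\mathcal R(\mathbf v_k)\to0$. A subsequence converges in $L^4$, so its quadratic terms converge in $Y$. The linear part of $\mathcal R$ is an isomorphism, so the subsequence converges in $V$ to a point of $\mathcal S$. Thus $\mathcal S$ is compact, and any given neighborhood of $\mathcal S$ contains all fields with sufficiently small residual. It remains to prove the estimate near each $\mathbf u\in\mathcal S$.

**Step 2: reduction to finite dimensions.** Let $\Pi$ be a bounded projection onto the kernel of $\mathcal R'(\mathbf u)$, and $\Pi'$ a bounded projection onto its range. By the analytic inverse function theorem,

$$
\Lambda(\mathbf v)=\big(\Pi(\mathbf v-\mathbf u),\ \Pi'\mathcal R(\mathbf v)\big)
$$

is an analytic diffeomorphism near $\mathbf u$. Put $\Gamma(y)=\Lambda^{-1}(y,0)$ and $f=\mathcal R\circ\Gamma$. Then $f$ is analytic, is defined near $0$ in the finite-dimensional kernel, and takes values in the finite-dimensional space $\ker\Pi'$.

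For $\mathbf v$ near $\mathbf u$ let $y=\Pi(\mathbf v-\mathbf u)$. The local Lipschitz continuity of $\Lambda^{-1}$ and $\mathcal R$ gives

$$
\|\mathbf v-\Gamma(y)\|_{H^1}\le C\|\mathcal R(\mathbf v)\|_Y,\qquad\|f(y)\|_Y\le C\|\mathcal R(\mathbf v)\|_Y.
$$

By (T7), $f$ has a zero $y_0$ with $\|y-y_0\|\le C\|\mathcal R(\mathbf v)\|_Y^\vartheta$. Then $\Gamma(y_0)\in\mathcal S$, and the estimate follows because $\Gamma$ is locally Lipschitz. If $\mathbf u$ is nonsingular, then $y=0$ and $\Gamma(y)=\mathbf u$, so the exponent is $1$. Finally, take a finite cover of $\mathcal S$ and the smallest of the exponents. ∎

### S2.7 Proof of Theorem 1

Work on the event of Lemma S2, which does not involve the data. Take $\mathbf a^*,\mathbf b^*$ from Lemma S3. The first inequality of Lemma S4 bounds each of the $O(n^3)$ entries of $\mathbf r(\mathbf a^*,\mathbf b^*)$ by $Ce^{-cn}$. Hence

$$
J(\mathbf a^*)\le Cn^{9/2}e^{-cn}+e^{-n}\le Ce^{-c'n}.\tag{S8}
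$$

The function $J$ is continuous and coercive, so it attains its minimum. Since $n\asymp N_b^\beta$, this proves (a).

Next let $J(\mathbf a)\le2\varepsilon_0\le1$, and let $\mathbf b$ attain the minimum in (5). Then $|\mathbf a|,|\mathbf b|\le1/\lambda$ and $n^3|\mathbf r|_\infty\le J(\mathbf a)$. The second inequality of Lemma S4, with $\bar{\mathbf a}=\mathbf a$, gives

$$
\|\mathcal R(\mathbf v_{\mathbf a})\|_Y\le C\big(J(\mathbf a)+e^{-cn}\big).
$$

For $\varepsilon_0$ small and $N_0$ large, the right side is at most $\varepsilon_1$. Lemma S5 then proves (b), including the assertion about $\vartheta$.

Enlarge $N_0$ so that $\min J\le\varepsilon_0$. Inserting (a) into (b), and replacing $c$ by $c\vartheta$, yields (6). ∎

## S3 Convergence of the linearized solves

### S3.1 Proof of Theorem 2

Write $\mathbf v^k=\mathbf v_{\mathbf a^k}$, $e_k=\|\mathbf v^k-\mathbf u\|_{H^1}$ and $\tau=\varepsilon_{\rm LS}/\sigma_*$. Let $\mathbf a^*$ be the vector of Lemma S3 for this solution. Assume inductively that $|\mathbf a^k|\le1/\lambda$ and $e_k\le n^{-14}$.

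**Step 1: the linearized objective is small at $\mathbf a^*$.** Put $\mathbf w=\mathbf v_{\mathbf a^*}-\mathbf v^k$, and compare $\mathbf w(x)$ with its average over $\Omega\cap B(x,\lambda^2)$. By Hölder's inequality, (S1) and the bound $\|\mathbf w\|_{L^n}\le Cn\|\mathbf w\|_{H^1}$,

$$
\|\mathbf w\|_\infty\le(c\lambda^4)^{-1/n}\|\mathbf w\|_{L^n}+C\lambda^2\|\nabla\mathbf w\|_\infty\le C(ne_k+e^{-cn}).
$$

By (7), linearizing at $\mathbf a^k$ changes each row at $\mathbf a^*$ by at most $Cn^6\|\mathbf w\|_\infty^2$. There are $O(n^3)$ rows, each with weight $n^3$. With (S8),

$$
J(\mathbf a^*;\mathbf a^k)\le J(\mathbf a^*)+Cn^{21/2}\|\mathbf w\|_\infty^2\le C(n^{13}e_k^2+e^{-cn}).
$$

**Step 2: one inexact solve.** Let $\widehat{\mathbf a}$ minimize $J(\cdot\,;\mathbf a^k)$. The stopping criterion says that $|\mathbf A_k^T\mathbf A_k(\mathbf a^{k+1}-\widehat{\mathbf a})|\le\varepsilon_{\rm LS}$. Hence $|\mathbf A_k(\mathbf a^{k+1}-\widehat{\mathbf a})|\le\tau$, and

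$$
J(\mathbf a^{k+1};\mathbf a^k)\le C(n^{13}e_k^2+e^{-cn})+\tau\le1.
$$

In particular, $\mathbf a^{k+1}$ and its optimal pressure vector have norm at most $1/\lambda$. Lemma S4 therefore bounds $\mathcal R(\mathbf v^k)+\mathcal R'(\mathbf v^k)(\mathbf v^{k+1}-\mathbf v^k)$ in $Y$ by $C(n^{13}e_k^2+e^{-cn}+\tau)$.

Since $\mathcal R$ is quadratic and vanishes at $\mathbf u$, we also have $\mathcal R(\mathbf v^k)+\mathcal R'(\mathbf v^k)(\mathbf u-\mathbf v^k)=O(e_k^2)$. Subtract the two expressions, and use that $\mathcal R'$ is uniformly invertible near $\mathbf u$. This gives

$$
e_{k+1}\le C_*n^{13}e_k^2+\delta_n,\qquad\delta_n=C_*(e^{-cn}+\tau).
$$

For large $n$ the right side is at most $n^{-14}$, which completes the induction.

**Step 3: iteration.** Let $x_k=2^{1-2^k}n^{-14}$, so that $e_0\le x_0$. For large $n$ we have $2C_*n^{13}x_k^2\le x_{k+1}$ and $8C_*n^{13}\delta_n\le1$. By induction, $e_k\le x_k+2\delta_n$ for all $k$. If $k\ge\log_2n$, then $x_k\le2^{1-n}$, and the theorem follows. ∎

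## S4 Lower bounds

### S4.1 Proof of Theorem 3(a)

**Step 1: a space of exact solutions.** Let $\mathcal A$ be the Banach space of those $\psi\in H_0^2(\Omega)$ with

$$
\|\psi\|_{\mathcal A}=\sup_{\gamma,\,x}\frac{r(x)^{|\gamma|-3}|\partial^\gamma\psi(x)|}{A_0^{|\gamma|}|\gamma|!}<\infty.
$$

The constant $A_0$ is fixed in Step 2. For $\psi\in\mathcal A$, the field $\mathbf u=\nabla^\perp\psi$ solves (2) with $p=0$, $\mathbf g=0$ and a force satisfying (3). If $\mathbf u+\mathbf w$ is another solution, then

$$
\nu\|\nabla\mathbf w\|^2\le|((\mathbf w\cdot\nabla)\mathbf u,\mathbf w)|\le C\|\nabla\mathbf u\|\,\|\nabla\mathbf w\|^2.
$$

So the solution is unique when $\|\psi\|_{\mathcal A}$ is small.

**Step 2: a large subspace.** Move one corner to the origin. For each edge choose a nonzero affine function vanishing on it, and let $b$ be the product of their squares. Choose a closed angular interval $I$ of positive length that points into $\Omega$ and avoids all edge lines through the origin. For small $\rho_0$, the sector with angles in $I$ and $0<|x|\le\rho_0$ lies in $\Omega$, and $b\ge c|x|^C$ there.

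With $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$, let $\mathcal E_k$ be the space of functions

$$
\psi(x)=b(x)\sum_{i=1}^{k^2}\operatorname{sinc}\Big(k\log\frac{\rho_0}{|x|}-i\Big)P_i\Big(\frac{x_1}{|x|}\Big),\qquad\deg P_i<k.
$$

Put $H=\max_i\sup_{|\zeta|\le2}|P_i(\zeta)|$. For small $\delta$, the function $\varrho=(x_1^2+x_2^2)^{1/2}$ is holomorphic on the polydisc of radius $\delta r(x)$ about any $x\in\Omega$. On that polydisc $|\operatorname{Im}\log\varrho|\le1$, $|x_1/\varrho|\le2$ and $|b|\le Cr(x)^4$. We also have $|\operatorname{sinc}t|\le e^{\pi|\operatorname{Im}t|}$. Cauchy's estimates, with $A_0=1/\delta$, show that $\psi\in\mathcal A$ and $\|\psi\|_{\mathcal A}\le e^{Ck}H$.

On the arc $|x|=\rho_0e^{-i/k}$ with angle $\varphi\in I$, we have $\psi=bP_i(\cos\varphi)$ and $b\ge e^{-Ck}$. As $\varphi$ ranges over $I$, $\cos\varphi$ fills a fixed interval. A polynomial of degree below $k$ grows by at most $e^{Ck}$ from that interval to the disc $|\zeta|\le2$. Hence $H\le e^{Ck}\|\psi\|_\infty$, and $\dim\mathcal E_k=k^3$. Since $H_0^2\subset L^\infty$,

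$$
\|\psi\|_{\mathcal A}\le e^{Ck}\|\nabla^\perp\psi\|_{H^1}\qquad(\psi\in\mathcal E_k).
$$

**Step 3: one solution for infinitely many $N$.** Let $k=\lfloor N^{1/3}\rfloor+1$. Some nonzero $\psi\in\mathcal E_k$ has $\nabla^\perp\psi$ orthogonal to $V_N$ in $H^1$. Let $\Pi_N$ be the orthogonal projection onto $V_N$. Then the operator $T_N=(I-\Pi_N)\nabla^\perp:\mathcal A\to H^1$ has norm at least $\exp(-CN^{1/3})$.

By the uniform boundedness principle, some $\psi\in\mathcal A$ satisfies

$$
\limsup_{N\to\infty}\ \exp(2CN^{1/3})\,\|T_N\psi\|_{H^1}=\infty.
$$

Every nonzero multiple of $\psi$ has the same property. By Step 1, a small multiple gives the required force and unique solution. ∎

### S4.2 Proof of Theorem 3(b)

Suppose that $\|\mathbf u-\mathbf v_N\|_{H^1}\le CN^{-2k-1}$. By (T5), each $\mathbf v_N$ is within $Ce^{-N}$ in $H^1$ of a polynomial field $\mathbf P_N$ of degree at most $CN^k$. On a square, Nikolskii's inequality reads $\|P\|_\infty\le CD^2\|P\|_{L^2}$ for $P\in\mathbb P_D$. It gives

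$$
\|\mathbf P_{2N}-\mathbf P_N\|_{C^1(\overline\Omega)}\le CN^{2k}N^{-2k-1}=C/N.
$$

Summing over powers of two shows that $\mathbf u\in C^1(\overline\Omega)$.

Take the lid parallel to the $x_1$ axis. At an end of the lid, the parabolic profile gives $\partial_1u_1\ne0$, while the adjacent no-slip wall gives $\partial_2u_2=0$. This contradicts $\nabla\cdot\mathbf u=0$. ∎
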